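# Minimax Estimation of Geodesics from Noisy Similarity Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown Riemannian metric of Hölder smoothness $\beta\ge3$ on a closed $d$-dimensional manifold is observed through $N$ noisy measurements of intrinsic distance, which may be continuous, binary, or comparative. We show that the minimax rate for its geodesics, in uniform loss, is $(\log N/N)^{(\beta-1)/(2\beta+d)}$, both for the initial value problem and for the boundary value problem. The rate for the squared distance function is $(\log N/N)^{\beta/(2\beta+d)}$. Geodesics can therefore be estimated polynomially faster than the Christoffel symbols that define them. A single positive definite estimate of the metric attains these rates, with no assumption on conjugate points. No design improves the exponents, and no method confined to shrinking neighborhoods attains the rates.

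**Contents**

1. Introduction
2. Definitions and Assumptions
3. Asymptotics of the Estimated Geodesics
4. Perturbation of Geodesics
5. Measuring a Geodesic by the Pairs That Cross It
6. The Estimator
7. Lower Bounds
8. Limitations and Further Development

## 1 Introduction

Qiu and Dai (2023) proposed to learn the geometry of a data space from similarity measures, by local regression on squared intrinsic distances. Their examples lead to geodesics, such as transitions between images, which they compute by solving the geodesic equation with estimated Christoffel symbols. Their theory covers only the metric tensor at a point. In their supplement they observe that the estimated metric need not be positive definite, that the estimated symbols need not be those of the estimated metric, and that errors accumulate along the computed curves.

We determine how accurately geodesics can be learned in this model. The table compares the answer with natural benchmarks, omitting logarithms.

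| Target and method | Error | $\beta=3,\ d=2$ |
|---|---|---|
| Metric, from the bounds of Qiu and Dai (2023) | $N^{-1/(d+4)}$ | $N^{-1/6}$ |
| Gradient of squared distance, smoothing in $2d$ variables (Stone, 1982) | $N^{-(\beta-1)/(2\beta+2d)}$ | $N^{-1/5}$ |
| Christoffel symbols, lower bound for any method (Proposition 3.3) | $N^{-(\beta-1)/(2\beta+d+2)}$ | $N^{-1/5}$ |
| **Geodesics, minimax (Theorems 3.1 and 3.2)** | $N^{-(\beta-1)/(2\beta+d)}$ | $N^{-1/4}$ |

In particular, the optimal rate cannot be obtained by inserting a uniform bound for the Christoffel symbols into Grönwall's inequality. The gain comes from pairs whose endpoints may be far from the curve of interest, but whose connecting geodesic crosses it. Which pairs cross it depends on the unknown metric, so we refine the estimate in stages.

### 1.1 Related Work

Fefferman et al. (2020), Fefferman et al. (2025) and Huang et al. (2026) recover distances among latent points that each take part in many measurements. Aamari et al. (2023) estimate intrinsic distances from a point cloud. In our model the endpoints have known coordinates and are used only once. Tarikere and Zhou (2023) analyze noisy boundary travel times for simple metrics in a conformal class. We know of no earlier minimax result for the geodesics of a general metric observed through noisy distances.

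Several ideas are borrowed.

- Koltchinskii et al. (2007) showed that integral curves of a directly observed vector field can be estimated faster than the field.
- The ellipticity behind (5.3) is classical in tensor tomography (Sharafutdinov, 1994; Stefanov and Uhlmann, 2004). Minimax tomography along known lines goes back to Johnstone and Silverman (1990).
- Relinearizing along the current rays is standard in travel time tomography, and our bandwidth schedule follows Moser (1961).
- The weights for an unknown design follow Donoho (1994) and Hirshberg and Wager (2021).

The main new ingredient is Proposition 5.1. It represents a smoothed integral along a geodesic exactly, by weights on pairs whose $L^1$, $L^2$ and $L^\infty$ norms are controlled simultaneously. The $L^1$ bound is what makes the required smoothness independent of the dimension.

## 2 Definitions and Assumptions

Let $\mathcal M$ be a known closed connected smooth manifold of dimension $d\ge2$. Fix a smooth reference metric $\bar G$. For the lower bounds we choose it Euclidean on some coordinate ball. For $\beta\ge3$ and $\Lambda>1$, let

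$$\mathcal G=\left\{G:\ \Lambda^{-1}\bar G\le G\le\Lambda\bar G,\ \ \|G-\bar G\|_{C^\beta}\le\Lambda\right\}.$$

For an integer $k$, we read $C^k$ as $C^{k-1,1}$ when it refers to a smoothness class. The class $\mathcal G$ is convex, and compact in the uniform norm. The case $\beta=3$ covers the smoothness assumed by Qiu and Dai (2023).

Write $D_G=dist_G^2$. A design point $X_u$ is a pair $(X_{u0},X_{u1})$ or, for comparative responses, a triple $(X_{u0},X_{u1},X_{u2})$. For a function $D$ of two points, put respectively

$$\eta[D](X_u)=D(X_{u0},X_{u1}),\qquad \eta[D](X_u)=D(X_{u0},X_{u1})-D(X_{u0},X_{u2}).$$

We observe i.i.d. $(X_u,Y_u)$, $u=1,\dots,N$, under the following assumptions.

**(A1)** For some $f_0,\ell_1>0$, the density $f$ of $X_u$ is at least $f_0$ wherever the other points lie within reference distance $\ell_1$ of $X_{u0}$.

**(A2)** $\mathbb E(Y_u\mid X_u)=\mu\left(\eta[D_G](X_u)\right)$, where $G\in\mathcal G$ and $\mu$ is known, twice continuously differentiable, and has $\mu'>0$.

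**(A3)** Given $X_u$, the centered response is sub-Gaussian with a fixed parameter.

**(A4)** Either $f$ is known, or $\beta>d/2$.

Assumption (A4) holds automatically when $d\le5$.

Let $\gamma_{pq}:[0,1]\to\mathcal M$ be the minimizing geodesic from $p$ to $q$. It is unique when $dist_{\bar G}(p,q)\le\ell_0$, where $\ell_0$ is a constant of the class, specified below. Fix any $V>0$ and consider the losses

$$\begin{aligned}
\mathcal L_{\rm dist}&=\sup_{p,q\in\mathcal M}\left|\hat D(p,q)-D_G(p,q)\right|,\\
\mathcal L_{\rm IV}&=\sup_{p\in\mathcal M,\ |v|_{\bar G}\le V}dist_{\bar G}\left(\widehat{\exp}_p v,\ \exp_pv\right),\\
\mathcal L_{\rm BV}&=\sup_{dist_{\bar G}(p,q)\le\ell_0,\ 0\le t\le1}dist_{\bar G}\left(\hat\gamma_{pq}(t),\ \gamma_{pq}(t)\right).
\end{aligned}$$

### 2.1 Change of Units

In Sections 4–6 all metrics, including $\bar G$, are divided by $r^2$, and the link is rescaled accordingly. Here $r\le r_*$ is a small constant that does not depend on $N$. Constants $C$ depend on the class but not on $r$. Constants $C_r$ may also depend on $r$ and on (A1)–(A3).

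In the new units, let $\mathcal P$ be the set of pairs at reference distance at most $5\sqrt\Lambda$, and let $\|\cdot\|_{\mathcal P}$ be the supremum over $\mathcal P$. For every $G\in\mathcal G$, this set contains all pairs with $dist_G\le5$.

A *unit chart* for $G_0\in\mathcal G$ at $p$ consists of reference normal coordinates at $p$, changed linearly so that $G_0(p)=I$, on a ball of large fixed radius. In such a chart every $G\in\mathcal G$ satisfies

$$C^{-1}I\le G\le CI,\qquad \|\partial G\|_{C^{\beta-1}}\le Cr. \tag{2.1}$$

Hence, on bounded sets, the geodesic flow $\Phi^t$ is within $Cr$ of the straight line flow in $C^{\beta-1}$. For small $r_*$, the inverse function theorem shows that $\log_xy=\exp_x^{-1}y$ is well defined and bounded in $C^{\beta-1}$, jointly in $(x,y)$. The first variation formula

$$\partial_xD_G(x,y)=-2G(x)\log_xy \tag{2.2}$$

then bounds $D_G$ in $C^\beta$. We set $\ell_0=5\sqrt\Lambda\,r_*$ in the original units, and take $r_*$ small enough that $\ell_0\le1$.

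## 3 Asymptotics of the Estimated Geodesics

**Theorem 3.1** (upper bound). Under (A1)–(A4) there is an estimator $\hat G\in\mathcal G$ whose own distance function and geodesics satisfy, uniformly over $G\in\mathcal G$,

$$\mathbb E\mathcal L_{\rm dist}\lesssim\left(\frac{\log N}{N}\right)^{\frac{\beta}{2\beta+d}},\qquad
\mathbb E\mathcal L_{\rm IV}+\mathbb E\mathcal L_{\rm BV}\lesssim\left(\frac{\log N}{N}\right)^{\frac{\beta-1}{2\beta+d}}.$$

For the lower bounds, the responses are Gaussian with fixed positive variance, or Bernoulli with $0<\mu<1$. The estimates are arbitrary and need not come from a metric.

**Theorem 3.2** (lower bound). Suppose that the points of each $X_u$ lie within reference distance $\ell=\ell_N$ of $X_{u0}$. Here $\ell\le\operatorname{diam}_{\bar G}\mathcal M$ if $d\ge3$, and $\ell\le\ell_0$ if $d=2$. Let $n=N\ell^3$ be sufficiently large.

(a) For every design drawn before the responses, and every estimator,

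$$\sup_{G\in\mathcal G}\mathbb E\mathcal L_{\rm dist}\gtrsim\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+d}},\qquad
\sup_{G\in\mathcal G}\mathbb E\mathcal L\gtrsim\left(\frac{\log n}{n}\right)^{\frac{\beta-1}{2\beta+d}}\quad\text{for }\mathcal L=\mathcal L_{\rm IV},\ \mathcal L_{\rm BV}.$$

(b) If each $X_u$ may depend on the earlier responses, the same bounds hold with $\log n$ replaced by 1.

For fixed $\ell$ the two theorems match, including the logarithm. Thus requiring a positive definite estimate, with Christoffel symbols derived from it, costs nothing in rate. A method that uses only pairs of length $\ell_N\to0$ has $n=o(N)$ and is strictly slower.

**Proposition 3.3** (Christoffel symbols). For an i.i.d. design with bounded density, there is a point $p$ at which the minimax error for $\Gamma^k_{ij}(p)$ is at least of order $N^{-(\beta-1)/(2\beta+d+2)}$.

## 4 Perturbation of Geodesics

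For a symmetric 2-tensor field $H$ and $(p,q)\in\mathcal P$, define

$$A_{G_0}H(p,q)=\int_0^1H(\dot\gamma,\dot\gamma)\,dt,$$

where $\gamma$ is the minimizing $G_0$-geodesic from $p$ to $q$. This is linear in $H$, and $A_{G_0}G_0=D_{G_0}$. For curves in a unit chart, write $\|\gamma\|_*=\sup_t(|\gamma(t)|+|\dot\gamma(t)|)$.

**Proposition 4.1** (stability and linearization). Let $G,G'\in\mathcal G$ and $\varepsilon=\|D_G-D_{G'}\|_{\mathcal P}$. Let $\gamma,\gamma'$ be geodesics of $G,G'$ on $[0,1]$. Suppose that they have the same initial point and the same initial velocity, of $G$-length at most $5\Lambda$, or that they are the minimizers joining the same $(p,q)\in\mathcal P$. Then

$$\|\gamma-\gamma'\|_*\le C\min\left(r,\ \varepsilon^{1-1/\beta}\right). \tag{4.1}$$

In the second case,

$$0\le A_{G'}G(p,q)-D_G(p,q)\le C\|\gamma-\gamma'\|_*^2\le C\min\left(\varepsilon^{2-2/\beta},\ \sqrt r\,\varepsilon\right). \tag{4.2}$$

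### 4.1 Proof

By (2.1), both curves are within $Cr$ of the same straight segment. This gives the first bound in (4.1).

Put $\rho=\varepsilon^{1-1/\beta}$, and note that $\varepsilon\le C$. Since $D_G-D_{G'}$ is bounded in $C^\beta$, interpolation bounds its gradient by $C\rho$ at pairs with $dist_G\le3$.

As $y$ ranges over the unit $G$-sphere about $x$, the covector $\zeta=\frac12\partial_xD_G$ ranges over all $G$-unit covectors at $x$. The covector $\zeta'=\frac12\partial_xD_{G'}=\zeta+O(\rho)$ satisfies

$$G'^{ij}\zeta'_i\zeta'_j=D_{G'}(x,y)=1+O(\varepsilon).$$

Hence $|G-G'|\le C\rho$. By (2.2), the two logarithm maps then differ by at most $C\rho$ at pairs with $dist_G\le3$.

The flows are uniformly Lipschitz, and $\Phi^1(x,\log_xy)=(y,-\log_yx)$. Therefore $\Phi_G^1$ and $\Phi^1_{G'}$ differ by at most $C\rho$ on $\{|v|_G\le2\}$. Rescaling $v$ gives the same bound for $\Phi^t$ on $\{|v|_G\le1\}$ when $1\le|t|\le2$. The identity $\Phi^t=\Phi^{-1}\circ\Phi^{t+1}$ extends it to $0\le t\le1$. Composition and rescaling extend it to all bounded times and velocities.

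This proves (4.1) in the first case. In the second case, $v=\dot\gamma(0)$ satisfies $\exp_p^{G'}v=q+O(\rho)$. So $\dot\gamma'(0)=v+O(\rho)$, and (4.1) follows again.

Finally, $\gamma$ minimizes the energy $\int_0^1G(\dot\sigma,\dot\sigma)\,dt$ among curves with its endpoints. Along $\sigma_s=\gamma+s(\gamma'-\gamma)$, the first derivative of the energy vanishes at $s=0$, and the second is at most $C\|\gamma-\gamma'\|_*^2$. This gives the first two inequalities in (4.2). The last follows from (4.1), since $\rho\le C\varepsilon^{2/3}$ and $\min(r,\rho)^2\le r^{1/2}\rho^{3/2}$. □

## 5 Measuring a Geodesic by the Pairs That Cross It

A kernel average over the pairs near $(p,q)$, with bandwidth $h$, has squared $L^2$ norm of order $h^{-2d}$. The following weights achieve bias of order $h^\beta$ with squared norm $h^{-d}$. Integrals and norms refer to the reference volume.

**Proposition 5.1** (weights). Let $G_0\in\mathcal G$, $(p,q)\in\mathcal P$ and $0<h\le1$. There is a function $w$ of the design point, supported where the compared pairs lie in $\mathcal P$, such that

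$$\|w\|_1\le Ch^{-1},\qquad\|w\|_2^2\le Ch^{-d},\qquad\|w\|_\infty\le Ch^{-d}, \tag{5.1}$$

and such that, for every $G\in\mathcal G$ and $H=G-G_0$,

$$\left|\int w\,\eta[A_{G_0}H]-A_{G_0}H(p,q)\right|\le Crh^\beta. \tag{5.2}$$

### 5.1 Proof

Work in a unit chart for $G_0$ at $p$. All geodesics and distances refer to $G_0$, and $\gamma=\gamma_{pq}$. Write

$$\mathcal IH(x,y)=A_{G_0}H(x,y)/dist(x,y),$$

which is the integral of $H$ along the unit speed geodesic from $x$ to $y$.

Call a linear functional of $H$ *admissible* if it equals $\iint w\,\mathcal IH\,dx\,dy$ for some $w$ that satisfies (5.1) and is supported where $1\le dist(x,y)\le4$. Finite sums of admissible functionals are admissible, and so are their integrals against measures of bounded total variation.

Let $K$ be a smooth kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $K_h=h^{-d}K(\cdot/h)$. By (2.1), $|K_h*H-H|\le Crh^\beta$. For pairs it therefore suffices to prove that

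$$L(H)=\int_0^1(K_h*H)(\dot\gamma,\dot\gamma)\,dt$$

is admissible. We use the envelope

$$\omega(z)=h^{-d}\left(1+|z|/h\right)^{1/2-d}.$$

Since $d\ge2$, its restriction to a bounded set satisfies the three bounds in (5.1).

**Step 1: pairs that end near a point.** We claim that $\int\langle\varphi,H\rangle\,dy$ is admissible whenever $\varphi$ has support of bounded size and $|\varphi(y)|+|\nabla\varphi(y)|\le C\omega(y-x_0)$ for some $x_0$.

Let $e(x,y)$ be the unit velocity at $y$ of the geodesic from $x$. Extending this geodesic shows that

$$e\cdot\nabla_y\,\mathcal IH(x,y)=H_y(e,e).$$

Let $\kappa_0\ge0$ be a radial bump supported in $2\le|z|\le3$. The operator $M(y)=\int\kappa_0(x-y)\,e^{\otimes4}\,dx$ on symmetric matrices is Lipschitz in $y$. It is uniformly positive definite, being within $Cr$ of its Euclidean counterpart. Therefore

$$H_y=\int\kappa_0(x-y)\,M(y)^{-1}(e\otimes e)\ \left(e\cdot\nabla_y\mathcal IH\right)dx.$$

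Pairing with $\varphi$ and integrating by parts in $y$ gives the weight

$$w=-\operatorname{div}_y\left(\kappa_0\,\langle\varphi,M^{-1}(e\otimes e)\rangle\,e\right).$$

It has bounded support and $|w|\le C\omega(y-x_0)$, which proves the claim.

**Step 2: a Euclidean identity.** Let $\chi$ be a smooth radial cutoff, equal to 1 near the origin and supported in $|z|<1/2$. Put $B(z)=\chi(z)z^{\otimes4}|z|^{-d-3}$, viewed as an operator on symmetric matrices. In polar coordinates, the Fourier transform of $z^{\otimes4}|z|^{-d-3}$ is

$$\mathsf b(\zeta)=\frac{\pi}{|\zeta|}\int_{\mathbb S^{d-1}\cap\zeta^\perp}v^{\otimes4}\,dv.$$

The difference $\hat B-\mathsf b$ decreases rapidly at infinity.

The operator $\mathsf b(\zeta)$ is positive semidefinite. Its kernel consists of the forms vanishing on $\zeta^\perp$, that is, the symmetric products $\zeta\odot a$. Its rank is thus constant, so its pseudoinverse $\mathsf p(\zeta)$ is smooth for $\zeta\ne0$ and homogeneous of degree 1. Moreover,

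$$I-\mathsf p\mathsf b=i\zeta\odot\mathsf q(\zeta),$$

with $\mathsf q$ smooth for $\zeta\neq0$ and homogeneous of degree $-1$.

Cut $\mathsf p$ and $\mathsf q$ off near $\zeta=0$, take inverse Fourier transforms, and multiply by $\chi$. This gives compactly supported distributions $P$ and $Q$, whose transforms differ from $\mathsf p$ and $\mathsf q$ at infinity by rapidly decreasing functions. Consequently

$$H=P*B*H+\nabla^{s}(Q*H)+S*H, \tag{5.3}$$

where $\nabla^s$ is the symmetrized coordinate gradient and $S$ is smooth with compact support. None of these kernels depends on the metric.

Let $P_h,Q_h,S_h$ be their convolutions with $K_h$. For a symbol of order $k>-d$, the dyadic frequency $\lambda\ge1$ contributes at most $C_b\lambda^{d+k}(1+\lambda h+\lambda|z|)^{-b}$ to such a convolution, for every $b$. Summing over $\lambda$ gives

$$|P_h(z)|\le C(h+|z|)^{-d-1},\qquad|Q_h|+|\nabla Q_h|+|S_h|+|\nabla S_h|\le C\omega. \tag{5.4}$$

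By Step 1, the components of $Q_h*H$ and $S_h*H$ at any point of $\gamma$ are admissible. Also,

$$\int_0^1\nabla^s(Q_h*H)(\dot\gamma,\dot\gamma)\,dt=\Big[(Q_h*H)\cdot\dot\gamma\Big]_0^1-\int_0^1(Q_h*H)\cdot\ddot\gamma\,dt.$$

So the last two terms of (5.3) make admissible contributions to $L(H)$. It remains to treat $P_h*B*H$.

**Step 3: a cancellation bound.** Suppose that a kernel $k$ satisfies

$$|k(x,y)|\le C|x-y|^{1-d},\qquad|\nabla_xk(x,y)|\le C|x-y|^{-d}. \tag{5.5}$$

Then, for $\delta=|x_0-y|\le C$,

$$\left|\int P_h(x_0-x)\,k(x,y)\,dx\right|\le C\omega(x_0-y). \tag{5.6}$$

If $\delta\le2h$, taking absolute values gives $Ch^{-d}$. If $\delta>2h$, the region $|x-x_0|>\delta/2$ contributes $C\delta^{-d}$ in the same way. On the remaining ball, subtract $k(x_0,y)$. By the gradient bound, the difference contributes at most $C\delta^{-d}\log(\delta/h)$. The subtracted term contributes at most $C\delta^{-d}$, because

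$$\Big|\int_{|z|\le\delta/2}P_h\Big|\le|\hat P(0)|+\int_{|z|>\delta/2}|P_h|\le C/\delta.$$

This proves (5.6).

**Step 4: replacing lines by geodesics.** With $z=x-y$, define

$$\mathcal BH(x)=\int\chi(z)\,\frac{z\otimes z}{|z|^{d+3}}\,H_y(\log_yx,\log_yx)\,dy.$$

The function $\log_yx-z$ is $C^{1,1}$, and it vanishes on the diagonal together with its first derivatives. Hence $\mathcal BH-B*H$ has a kernel $k_1$ with

$$|\partial^ik_1|\le C|z|^{2-d-i},\qquad i=0,1,2.$$

Both $k_1$ and $\nabla_yk_1$ satisfy (5.5). By Steps 3 and 1, the components of $P_h*(\mathcal BH-B*H)$ at any point of $\gamma$ are admissible. We are left with

$$\int\langle T,\mathcal BH\rangle\,dx,\qquad T(x)=\int_0^1P_h(\gamma(t)-x)^{\top}(\dot\gamma\otimes\dot\gamma)\,dt.$$

We have $|\gamma(t)-\gamma(t')|\ge C^{-1}|\dot\gamma(0)|\,|t-t'|$. Together with (5.4), this gives

$$\|T\|_1\le Ch^{-1},\qquad\|T\|_\infty\le Ch^{-d},\qquad\sup_y\int_0^1\omega(\gamma(t)-y)\,|\dot\gamma|^2\,dt\le Ch^{1-d}. \tag{5.7}$$

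**Step 5: pairs that cross the curve.** For a unit tangent vector $\xi=(x,v)$, let $\sigma_\xi$ be its geodesic. Write

$$\sigma_\xi(t)=x+t\,m,\qquad m(x,v,t)=\int_0^1\dot\sigma_\xi(\tau t)\,d\tau.$$

The formula also defines $m$ for non-unit $v$. Both $m$ and $\partial_tm=\int_0^1\tau\,\ddot\sigma_\xi(\tau t)\,d\tau$ are $C^{1,1}$, because $\ddot\sigma=-\Gamma(\dot\sigma,\dot\sigma)$ and both $\Gamma$ and the flow are $C^{1,1}$.

Let $d\xi$ be the Liouville measure, which the flow preserves. The differential of $\exp_x$ at $tv$ is $\partial_vm$. So the substitution $y=\sigma_\xi(t)$ gives

$$dx\,dy=\frac{\det\partial_vm}{\det G_0(x)}\,|t|^{d-1}\,dt\,d\xi, \tag{5.8}$$

and each $y$ is reached once with each sign of $t$. Since $\log_yx=-t\dot\sigma_\xi(t)$, the powers of $t$ cancel:

$$\int\langle T,\mathcal BH\rangle\,dx=\iint\langle T(x),W(\xi,t)\rangle\,H\big(\dot\sigma_\xi(t),\dot\sigma_\xi(t)\big)\,dt\,d\xi,$$

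$$W=\frac{\chi(tm)\,\det\partial_vm}{2|m|^{d+3}\det G_0(x)}\ m\otimes m.$$

The function $W$ vanishes for $|t|\ge1$, and $\partial_tW$ is Lipschitz in $(\xi,t)$.

For $s\in[2,3]$, the factor $H(\dot\sigma_\xi,\dot\sigma_\xi)$ is the $t$-derivative of $\mathcal IH(\sigma_\xi(-s),\sigma_\xi(t))$. Integrate by parts in $t$, and average over $s$ with a smooth probability density $\kappa$ supported in $[2,3]$. Then replace $\xi$ by $\Phi^s\xi$ and $t$ by $l-s$. The result is

$$\iint\tilde w(\xi,l)\ \mathcal IH\big(\sigma_\xi(0),\sigma_\xi(l)\big)\,dl\,d\xi,\qquad\tilde w(\xi,l)=\int\big\langle T(\sigma_\xi(s)),\Omega(\xi,s,l)\big\rangle\,ds,$$

where $\Omega=-\kappa(s)\,\partial_tW(\Phi^s\xi,l-s)$ is bounded and Lipschitz. The weight is supported in $1\le l\le4$. There, by (5.8), $dl\,d\xi$ is comparable to the volume on pairs. The $L^1$ and $L^\infty$ bounds in (5.1) follow from (5.7) and the invariance of $d\xi$.

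For the $L^2$ bound, expand the square and use invariance again:

$$\|\tilde w\|_2^2=\iint\big\langle T(x)\otimes T(\sigma_\xi(t)),\ \Xi(\xi,t)\big\rangle\,dt\,d\xi,$$

$$\Xi(\xi,t)=\iint\Omega(\Phi^{-s}\xi,s,l)\otimes\Omega(\Phi^{-s}\xi,s+t,l)\,ds\,dl.$$

The function $\Xi$ is Lipschitz and vanishes for $|t|\ge1$. Return to the variables $(x,y)$ through (5.8). At fixed $y$ we have $|\nabla_xt|\le C$ and $|\nabla_xv|\le C/|t|$. Therefore

$$\|\tilde w\|_2^2=\iint\langle T(x),k(x,y)T(y)\rangle\,dx\,dy$$

for a kernel $k$ satisfying (5.5). Integrating first in $x$, and using (5.6) and (5.7), gives

$$\|\tilde w\|_2^2\le Ch^{1-d}\|T\|_1\le Ch^{-d}.$$

Thus $L(H)$ is admissible, and the proposition holds for pairs.

**Step 6: comparative responses.** Put $D=A_{G_0}H$. Let $\bar D(x)$ be the mean of $D(x,\cdot)$ over the unit reference ball about $x$, and put $\tilde D(x,y)=D(x,y)-\bar D(x)$. Any functional $\int w'\tilde D$ is an integral of $\eta[D]$ over triples, against a weight whose norms are comparable to those of $w'$. With $w$ the weight for pairs, it remains to represent $\int w_1\bar D$, where $w_1(x)=\int w(x,y)\,dy$.

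Let $x,y,z$ lie in this order on a geodesic, with gaps $s,t\in[1,2]$. Additivity of $\mathcal IH$ gives

$$\frac{D(x,z)}{s+t}=\frac{D(x,y)}s+\frac{D(y,z)}t.$$

By the symmetry of $D$, this becomes

$$\left(\frac1s+\frac1t-\frac1{s+t}\right)\bar D(x)=\frac{\tilde D(x,z)}{s+t}-\frac{\tilde D(x,y)}{s}-\frac{\tilde D(y,z)-\tilde D(y,x)+\tilde D(x,y)}{t}.$$

The coefficient on the left is at least $1/2$. Divide by it, average over $s$, $t$ and the direction at $x$, and integrate against $w_1$. By (5.8), the invariance of $d\xi$ and Minkowski's inequality, we obtain $\int w_1\bar D=\int w'\tilde D$ with

$$\|w'\|_i\le C\|w_1\|_i\le C\|w\|_i,\qquad i=1,2,\infty.$$

This proves the proposition for triples. □

## 6 The Estimator

We fix $r$ small enough that $5\sqrt\Lambda\,r\le\ell_1$, then a small $\varepsilon_0\le\sqrt r$, and then a large $C_1$. Put

$$\varepsilon_j=2^{-j}\varepsilon_0,\qquad h_j=\left(\varepsilon_j/\sqrt r\right)^{1/\beta},\qquad n_j=\left\lceil C_1\varepsilon_j^{-2-d/\beta}\log N\right\rceil.$$

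On the first half of the data, compute $G_0$ by least squares over a fixed, sufficiently fine finite net of $\mathcal G$. Given $G_j$, take a fresh batch of $n_j$ observations, write $A_j=A_{G_j}$, and proceed as follows.

1. Form the working residuals
$$Z_u=\frac{Y_u-\mu(\eta[D_{G_j}](X_u))}{\mu'(\eta[D_{G_j}](X_u))}.$$

2. For each $(p,q)$ in an $\varepsilon_j^2$-net $\mathcal P_j$ of $\mathcal P$, compute $\hat L(p,q)=\sum_u\alpha_uZ_u$. If $f$ is known, take $\alpha_u=w(X_u)/(n_jf(X_u))$, with $w$ from Proposition 5.1 for $G_j$ and $h_j$. Otherwise take a minimizer of (6.4) below.

3. Let $G_{j+1}$ be a measurable solution of the convex problem
$$\min_{G'\in\mathcal G}\ \max_{\mathcal P_j}\left|A_j(G'-G_j)-\hat L\right|.$$

Stop when the next batch no longer fits, and let $\hat G$ be the last iterate.

### 6.1 Proof of Theorem 3.1

We show by induction that, with probability at least $1-C_r/N$, all iterates satisfy

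$$\|D_{G_j}-D_G\|_{\mathcal P}\le\varepsilon_j. \tag{6.1}$$

**The initial estimate.** The regression function on the region in (A1) determines $D_G$ on $\mathcal P$. For triples, this follows by letting $X_{u2}\to X_{u0}$. By compactness of $\mathcal G$, there is therefore a $\delta>0$ such that $L^2(f)$ error at most $\delta$ in the regression function implies (6.1) for $j=0$.

Take a finite net that approximates every regression function uniformly within $\delta/2$. Differences of its empirical risks are averages of sub-Gaussian variables. So least squares achieves error at most $\delta$ with probability at least $1-C_re^{-N/C_r}$.

**Bias and variance.** Condition on the earlier batches and assume (6.1). Consider design points whose pairs lie in $\mathcal P$. For small $\varepsilon_0$, Taylor expansion of $\mu$ and (4.2) give

$$\left|\mathbb E(Z_u\mid X_u)-\eta[A_j(G-G_j)](X_u)\right|\le C\varepsilon_j^{2-2/\beta}. \tag{6.2}$$

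Suppose first that $f$ is known. By Proposition 5.1, the bias of $\hat L$ for $A_j(G-G_j)$ is at most

$$Crh_j^\beta+Ch_j^{-1}\varepsilon_j^{2-2/\beta}=C\sqrt r\,\varepsilon_j+Cr^{1/(2\beta)}\varepsilon_j^{2-3/\beta}.$$

Since $\beta\ge3$ and $C$ does not depend on $r$, this is at most $\varepsilon_j/40$ for small $r$.

By (A1), (A3) and (5.1),

$$\mathbb E|wZ_u/f|^i\le i!\,(C_rh_j^{-d})^{i-1},\qquad i\ge2.$$

The net $\mathcal P_j$ can be taken to have polynomially many points in $N$. By Bernstein's inequality, with probability at least $1-N^{-2}$ all the stochastic errors are at most

$$C_r\left(\sqrt{\frac{\log N}{n_jh_j^d}}+\frac{\log N}{n_jh_j^d}\right). \tag{6.3}$$

This is at most $\varepsilon_j/40$ for large $C_1$.

**Unknown density.** Now let $\beta>d/2$. Among vectors $\alpha$ supported on the observations whose pairs lie in $\mathcal P$, minimize

$$\begin{aligned}
J(\alpha)={}&\sup_{G'\in\mathcal G}\Big|\sum_u\alpha_u\,\eta[A_j(G'-G_j)](X_u)-A_j(G'-G_j)(p,q)\Big|\\
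&+C\varepsilon_j^{2-2/\beta}\|\alpha\|_1+C_r\sqrt{\log N}\,\|\alpha\|_2.
\end{aligned} \tag{6.4}$$

This criterion involves neither $f$ nor the responses in the batch. By (6.2) and the conditional sub-Gaussian tail bound, suitable constants in (6.4) ensure that the error of $\hat L$ is at most $J(\alpha)$ throughout the net, with probability at least $1-N^{-2}$.

It suffices to bound $J$ at $\alpha_u=w(X_u)/(n_jf(X_u))$. Bernstein's inequality gives

$$\|\alpha\|_1\le\|w\|_1+1,\qquad\|\alpha\|_2^2\le C_r/(n_jh_j^d).$$

The supremum in (6.4) is at most $Crh_j^\beta$ plus the largest centered empirical mean over the class

$$\left\{(w/f)\,\eta[A_j(G'-G_j)]:\ G'\in\mathcal G\right\}.$$

The entropy of $\mathcal G$ in the uniform norm at radius $\delta$ is at most $C_r\delta^{-d/\beta}$. As $\beta>d/2$, the class has a bounded bracketing integral relative to its envelope $C|w|/f$. The expected supremum is therefore at most $C_r(n_jh_j^d)^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.2).

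For a class with variances at most $v$ and values bounded by $b$, the supremum exceeds twice its mean plus $C(\sqrt{vt/n_j}+bt/n_j)$ with probability at most $e^{-t}$ (Bousquet, 2002). Here $v,b\le C_rh_j^{-d}$, and we take $t$ to be a large multiple of $\log N$. Thus $\min J$ obeys the same bound as before: the bias bound plus (6.3).

**The update.** In both cases, $\max_{\mathcal P_j}|\hat L-A_j(G-G_j)|\le\varepsilon_j/20$. The true metric is feasible in the convex problem, and the functions $A_jG'$ are uniformly Lipschitz on $\mathcal P$. Hence

$$\|A_j(G_{j+1}-G)\|_{\mathcal P}\le\varepsilon_j/10+C\varepsilon_j^2\le\varepsilon_j/8.$$

Put $\varepsilon'=\|D_{G_{j+1}}-D_G\|_{\mathcal P}$. Apply the last bound in (4.2) to $(G,G_j)$ and to $(G_{j+1},G_j)$. This gives

$$\varepsilon'\le\varepsilon_j/8+C\sqrt r\,(2\varepsilon_j+\varepsilon').$$

For small $r$ it follows that $\varepsilon'\le\varepsilon_j/2$. There are $O(\log N)$ stages, so a union bound completes the induction.

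**Conclusion.** The batch sizes grow geometrically. The last iterate therefore satisfies (6.1) with

$$\varepsilon_j\le\varepsilon:=C_r(\log N/N)^{\beta/(2\beta+d)}.$$

For a pair outside $\mathcal P$, cut a minimizing $G$-geodesic into at most $C_r$ pieces with lengths in $[1/2,1]$. This gives $dist_{\hat G}\le dist_G+C_r\varepsilon$, and the reverse inequality follows by symmetry. Hence $\mathcal L_{\rm dist}\le C_r\varepsilon$.

Now apply (4.1) in the units $r=r_*$. It bounds $\mathcal L_{\rm BV}$ by a constant times $\varepsilon^{1-1/\beta}$. Composing the Lipschitz flows a number of times depending on $V$ gives the same bound for $\mathcal L_{\rm IV}$. The losses are bounded, so the exceptional event contributes $O(1/N)$ to their expectations. □

## 7 Lower Bounds

We return to the original units. Choose $L>0$ with $2L\le\min(V,\ell_0)$, small enough that $\bar G$ is Euclidean on a strongly convex coordinate ball of radius $4L$ about the origin.

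Let $\pi$ be the law of a rigid motion $\theta$ with uniform rotation and an independent center, uniform in the ball of radius $L$. In the moved coordinates $(x^1,x^\perp)$, put

$$G_\theta=\bar G+a\,\phi(x^1)\,\psi(x^\perp/h)\,(dx^1)^2,\qquad a=c_0h^\beta.$$

Here $\phi\ge0$ is a nonzero smooth bump supported in $(-L,L)$. The function $\psi$ is smooth and supported in the unit ball, with $\psi(0)=1$ and $\nabla\psi(0)\ne0$. We take $\psi\ge0$ if $d\ge3$, and $\int\psi=0$ if $d=2$.

For small $c_0$ and $h$, every $G_\theta$ belongs to $\mathcal G$. We call $\{|x^1|\le L,\ |x^\perp|\le h\}$ the *tube* of $\theta$.

**Proposition 7.1** (information in one pair). Let $\ell$ be as in Theorem 3.2. Every pair with $dist_{\bar G}(x,y)\le\ell$ satisfies

$$\int\left(D_{G_\theta}(x,y)-D_{\bar G}(x,y)\right)^2d\pi(\theta)\le C\ell^3h^{2\beta+d}.$$

**Proposition 7.2** (separation). Let $G'$ be either $\bar G$, or a metric $G_{\theta'}$ whose tube makes an angle of at least $\sqrt h$ with that of $\theta$. For small $h$, the metrics $G_\theta$ and $G'$ are at least $ch^\beta$ apart in $\mathcal L_{\rm dist}$, and at least $ch^{\beta-1}$ apart in each of $\mathcal L_{\rm IV}$ and $\mathcal L_{\rm BV}$.

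### 7.1 Proofs

We first record a common estimate. The Christoffel symbols of $G_\theta$ and $\bar G$ differ by $O(a/h)$. Let $\gamma,\bar\gamma$ be their minimizing geodesics between the same endpoints, at reference distance at most $\ell\le\ell_0$. Subtracting the geodesic equations gives

$$|\ddot\gamma-\ddot{\bar\gamma}|\le C\ell^2a/h+C\ell\,\|\gamma-\bar\gamma\|_*.$$

Since the endpoints agree and $\ell_0$ is small, it follows that $\|\gamma-\bar\gamma\|_*\le C\ell^2a/h$. By (4.2) and $\beta\ge3$,

$$\left|D_{G_\theta}-A_{\bar G}G_\theta\right|\le C\ell^4a^2/h^2\le C\ell^4ah. \tag{7.1}$$

*Proof of Proposition 7.1.* Let $\sigma$ be a unit speed minimizing $\bar G$-geodesic from $x$ to $y$.

If $d\ge3$, then $G_\theta\ge\bar G$. Using $\sigma$ as a competitor gives

$$0\le D_{G_\theta}-D_{\bar G}\le C\ell a\,\tau,$$

where $\tau$ is the time that $\sigma$ spends in the tube. Two points at distance $s$ both lie in the tube with probability at most $Ch^{d-1}\min(1,h/s)^{d-1}$. Hence

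$$\int\tau^2\,d\pi\le C\ell h^{d-1}\int_0^\infty\min(1,h/s)^{d-1}\,ds\le C\ell h^d,$$

which proves the claim.

If $d=2$, the part of $\sigma$ in the flat ball is a straight segment. Let $\vartheta\in[0,\pi/2]$ be its angle with the tube, and put $U=\int_\sigma\phi(x^1)\psi(x^\perp/h)\,ds$. By (7.1),

$$|D_{G_\theta}-D_{\bar G}|\le\ell a|U|+C\ell^4ah.$$

Condition on the rotation. An endpoint of $\sigma$ lies in the tube with probability at most $Ch$, and then $|U|\le C\min(\ell,h/\vartheta)$.

Otherwise, integrate by parts using the compactly supported primitive of $\psi$. There are no boundary terms, and we obtain $|U|\le C\min(\ell,h^2/\vartheta^2)$. Moreover, $U=0$ unless the segment meets the tube, which has probability at most $C(h+\vartheta)$. Therefore

$$\int U^2\,d\pi\le C\int_0^{\pi/2}\left[h\min\Big(\ell,\frac h\vartheta\Big)^2+(h+\vartheta)\min\Big(\ell,\frac{h^2}{\vartheta^2}\Big)^2\right]d\vartheta\le C\ell h^2.$$

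This proves the claim for $d=2$. □

*Proof of Proposition 7.2.* In the coordinates of $\theta$, let $p=(-L,0)$ and $q=(L,0)$. Consider the geodesic from $p$ with initial velocity $q-p$, and the minimizing geodesic from $p$ to $q$. Under either metric, both are within $O(a/h)=o(h)$ of the straight segment in $\|\cdot\|_*$.

Under $G_{\theta'}$ they spend time $O(\sqrt h)$ in the tube of $\theta'$, and they are straight elsewhere. Their displacement from the segment is thus $o(a/h)$. By (7.1), $D_{G'}(p,q)=4L^2+o(a)$. The same conclusions hold trivially for $G'=\bar G$.

Under $G_\theta$, (7.1) gives

$$D_{G_\theta}(p,q)=4L^2+2La\int\phi+o(a).$$

The transverse geodesic equation is

$$\ddot x^\perp=\frac a{2h}\,\phi(x^1)\,(\dot x^1)^2\,\nabla\psi(x^\perp/h)=\frac a{2h}\,\phi(x^1)\left(4L^2\,\nabla\psi(0)+o(1)\right).$$

Integrate twice and use $\phi\ge0$. The endpoint of the first geodesic and the midpoint of the second are each displaced by at least $ca/h$. □

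*Proof of Theorem 3.2.* Let $\mathbb P_\theta$ and $\mathbb P_0$ be the laws of the data under $G_\theta$ and $\bar G$. For one response, the Kullback–Leibler divergence in either direction is at most a constant times the squared difference of the predictors $\eta$.

For (a), Proposition 7.1 gives

$$\int\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\,d\pi\le Cnh^{2\beta+d}.$$

Fix one of the losses, and let $E$ be the event that it is less than half the separation in Proposition 7.2. For any fixed estimate, the tubes for which $E$ holds are within angle $\sqrt h$ of one another. So $E$ has probability at most $C\sqrt h$ under $\pi\otimes\mathbb P_0$. The data processing inequality gives

$$\int\mathbb P_\theta(E)\,d\pi\le\frac{Cnh^{2\beta+d}+\log2}{\log\big(1/(C\sqrt h)\big)}.$$

Take $h=(c\log n/n)^{1/(2\beta+d)}$ with $c$ small. The right side is then at most $1/2$, which proves (a).

For (b), apply the chain rule under $\mathbb P_0$. The law of the design points then does not depend on $\theta$, so Proposition 7.1 gives

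$$\int\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\,d\pi\le Cnh^{2\beta+d}.$$

For $h=(c/n)^{1/(2\beta+d)}$ with $c$ small, some $\theta$ has divergence at most $1/2$. Le Cam's two-point bound and Proposition 7.2 prove (b). □

*Proof of Proposition 3.3.* In the flat ball, let $F(x)=x+c_0h^{\beta+1}\varphi(x/h)$, where $\varphi$ is a smooth compactly supported vector field with $\partial^2\varphi(0)\ne0$. Extend $F$ by the identity. For small $c_0$ and $h$, it is a diffeomorphism and $G=F^*\bar G$ belongs to $\mathcal G$. The Christoffel symbols of $G$ at the origin are $(\partial F)^{-1}\partial^2F$, which has order $h^{\beta-1}$.

Since $D_G(x,y)=D_{\bar G}(F(x),F(y))$, the predictor changes by $O(h^{\beta+1})$ on an event of probability $O(h^d)$, and is otherwise unchanged. The total divergence is at most $CNh^{2\beta+d+2}$. Take $h=(c/N)^{1/(2\beta+d+2)}$ and apply Le Cam's bound. □

## 8 Limitations and Further Development

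The initial value problem is already well posed at $\beta=2$, but our results start at $\beta=3$. One obstacle is that the linearization error is multiplied by the bound $h^{-1}$ on $\|w\|_1$. The range $2\le\beta<3$ remains open.

When $\beta\le d/2$ we use the design density, and we do not know whether this is necessary. On surfaces, Theorem 3.2 is proved only for pairs no longer than the fixed constant $\ell_0$. Manifolds with boundary are not treated.

The estimator requires $\beta$, $\Lambda$, the link, and the constants in (A1) and (A3). After initialization it consists of $O(\log N)$ rounds of convex optimization, but we have not studied their discretization or numerical performance. Adaptation to unknown smoothness and confidence tubes for geodesics are natural next steps.
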